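\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[2]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ptwo}{\mathcal P_2(\R^d)}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Tc}{\mathcal T}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\db}{d_\beta}
\newcommand{\gabs}{g_{\mathrm{abs}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
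\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title[An exact threshold for clipped barrier policy gradients]
{The Curvature Cost of Failure Risk:\\ An Exact Convergence Threshold for\\ Clipped Barrier Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A clipped barrier reward charges a price $m$ in every period after a resource budget is exhausted. Malo, Viitasaari, Suominen, Vilkkumaa and Tahvonen proved that the population policy-gradient flow for this reward converges exponentially if the parameter regularizer has curvature of order $m(1-\beta)^{-3}$, where $\beta$ is the discount factor. We determine how much curvature is needed. The answer is a function $C(E)$ of the amount $E$ by which the regularized value of the initial law falls short of the ideal value. Above $C(E)$ the flow converges exponentially to the unique global minimizer, for every regularizer that is convex along generalized geodesics. At a bounded shortfall, $C(E)$ grows like $\log m$, and we compute the leading constant. Uniformly over initial laws it has order $m(1-\beta)^{-2}$, again with an explicit leading constant. Without action regularization the threshold is exact in the worst case: below it, there are models in which the flow is trapped away from the optimum, under weight decay and under relative entropy. An explicit schedule of strengths gives convergence from every initial law under a condition on the optimal shortfall alone.
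\end{abstract}
\maketitle

\section{Introduction}

An operator who wants a breakdown to be rare must make it expensive. In the clipped barrier method of Malo, Viitasaari, Suominen, Vilkkumaa and Tahvonen \cite{malo}, the reward equals $-m$ from the moment a resource budget is exceeded, and the excess failure risk of a well-trained policy is of order $1/m$. Small tolerances thus call for large prices.

The convergence theorem of \cite{malo} pulls in the other direction. It asks for a regularization strength proportional to $m$. The regularizer then gains weight as fast as the failure charge does, and the risk bound need not improve as the price rises. The authors point out this conflict \cite[Remark~11]{malo} and name sharper curvature bounds as a direction for further work. We show that the curvature required is governed, up to a logarithm, by the loss that the policy incurs in expectation. A large charge that is rarely paid needs little regularization.

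\subsection{The problem}

A law $\mu$ of network units defines a softmax policy with clipped value $V_m(\mu)$. Training follows the Wasserstein gradient flow of
\[
 \Jc_m(\mu)=-V_m(\mu)+\eta\Ac(\mu)+\kappa\Hc(\mu),
\]
where $\Ac$ is an action relative entropy and $\Hc\ge0$ is a parameter regularizer of curvature $\lambda_\Hc$. Let $\bar u$ bound the utility, and let $L_1$ and $L_2$ bound the first two derivatives of the feature. The main result of \cite{malo}, their Theorem~8, gives exponential convergence to a unique minimizer when
\begin{equation}\label{eq:old}
 \kappa\lambda_\Hc>C_m+\eta C_\Ac,\qquad
 C_m=(m+\bar u)\Bigl[\frac{L_2}{(1-\beta)^2}+\frac{L_1^2}{(1-\beta)^3}\Bigr].
\end{equation}
The constant $C_\Ac$ is also of order $(1-\beta)^{-3}$. We ask for the smallest supply $\kappa\lambda_\Hc$ that guarantees this conclusion, given a bound $E$ on the \emph{shortfall} $\bar u/(1-\beta)+\Jc_m(\mu_0)$ of the initial law.

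\subsection{Contributions}

(1)~We replace the right side of \eqref{eq:old} by a function $C(E)$, and keep the full class of regularizers (Theorem~\ref{thm:flow}). For $\eta=0$ and $E\le(m+\bar u)/(1-\beta)$,
\begin{equation}\label{eq:intro}
 C(E)\le E\Bigl[\frac{L_1^2}{1-\beta}+\frac{L_2}{\sqrt{2(1-\beta)}}\Bigr]
 \log\frac{e(m+\bar u)}{\beta(1-\beta)E}.
\end{equation}
At such strengths the objective need not be convex. We prove that its sublevel set is nevertheless convex along generalized geodesics, so that the limit of the flow is the global minimizer.

(2)~For $\eta=0$ we prove that $C(E)$ is the exact threshold for every value of $(\beta,m,\bar u,L_1,L_2,E)$, and that the rate $\kappa\lambda_\Hc-C(E)$ is the best possible (Theorem~\ref{thm:sharp}). The threshold is the value of a martingale problem. We evaluate it up to universal factors for $\beta\ge1/2$, and with the exact leading constant as $m\to\infty$ or $\beta\uparrow1$ (Proposition~\ref{prop:size}). In particular, the threshold for convergence from all initial laws is
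\begin{equation}\label{eq:global}
 C(\infty)=\Bigl(\sqrt{\frac{2}{\pi e}}+o(1)\Bigr)\frac{(m+\bar u)L_1^2}{(1-\beta)^2},\qquad\beta\uparrow1 .
\end{equation}

(3)~We remove the need for a good initial law. If the supply exceeds $C$ at the \emph{optimal} shortfall, a finite schedule of decreasing strengths leads from any initial law to the global minimizer (Theorem~\ref{thm:schedule}). Whether such schedules follow the minimizers below the threshold \eqref{eq:old} is left open in \cite[after Proposition~10]{malo}.

\subsection{Relation to existing work}

The closest result is \cite[Theorem~8]{malo}, which extends the relative-entropy theorem of Leahy, Kerimkulov, \v Si\v ska and Szpruch \cite[Theorem~2.12]{leahy}. Lascu and Majka \cite{lascu} obtain a threshold for a best-response flow. All three conditions use derivative bounds that are uniform over laws, so they grow linearly with the range of the reward. Convergence of mean-field Langevin dynamics at every strength is known for objectives that are convex under mixing \cite{chizat,nitanda}, a property that $-V_m$ lacks in general. Local rates near stationary laws are studied in \cite{monmarche}. The recent global results \cite{siska,zhu} concern transport of the action distributions and not of network parameters.

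Several of our ingredients have precedents. Yuan, Gower and Lazaric \cite{yuan} use the orthogonality of score increments to obtain a smoothness constant of order $(1-\beta)^{-2}$ for policies with finitely many parameters. The exponent in the upper bound behind \eqref{eq:global} comes from that idea. Hessian bounds that shrink with the gradient or with the loss are known for bandits and tabular softmax policies, where they are used to take longer steps \cite{mei,vaswani}. Milne \cite{milne} observed that weight decay makes the loss of a ReLU network piecewise strongly convex where the training error is small. Geometric reduction of a regularizer is a standard device in convex optimization, see for example \cite{marteau}. To our knowledge, the sharp dependence of the curvature on the shortfall, the passage from this pointwise bound to global optimality, and the matching counterexamples are new.

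Section~\ref{sec:model} recalls the model. We bound the curvature in Sect.~\ref{sec:deficit}, state the convergence results and their converse in Sect.~\ref{sec:flow}, and give two examples in Sect.~\ref{sec:examples}. Section~\ref{sec:scope} discusses the scope. The proofs are in Appendices~\ref{app:deficit}--\ref{app:sharp}.

\section{The clipped-barrier model and its gradient flow}\label{sec:model}

The setting is that of \cite{malo}. Throughout, $\beta\in(0,1)$, $\db=1-\beta$ and $\theta=\log(1/\beta)$.

\subsection{Budgets and the clipped reward}

Physical states $s_t$ and actions $a_t$ lie in Polish spaces. The initial state has a fixed law. After each action, a Borel kernel draws the next state and a nonnegative consumption of each of finitely many resources. The reserve $z_{t,i}$ of resource $i$ starts at $b_i>0$. In each period the consumption is subtracted and the result is divided by $\gamma_i\in(0,1]$. The augmented state $y_t=(s_t,z_t)$ has transition kernel $\mathsf P$. The failure time is $\tau=\inf\{t\ge0:\min_iz_{t+1,i}<0\}$, and the geometric risk is $q_\beta=\E[\beta^\tau\ind_{\{\tau<\infty\}}]$.

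The utility $u$ is bounded and Borel, with $u\le\bar u$ and $\bar u\ge0$. The barrier $B\ge0$ is Borel and is finite exactly where all reserves are positive. For $m>0$, put
\[
 r_m=\max\{-m,\,u(s_t,a_t)-B(z_{t+1})\},\qquad V_m=\E\sum_{t\ge0}\beta^tr_m .
\]
We write $\bar r_m(y,a)\in[-m,\bar u]$ for the conditional mean of $r_m$ given $(y_t,a_t)=(y,a)$.

\subsection{Policies and regularizers}

Given a Borel action reference $\rho(da\mid y)$, a law $\mu\in\Ptwo$ defines
\[
 f_\mu(y,a)=\int\psi(y,a,x)\,\mu(dx),\qquad
 \pi_\mu(da\mid y)\propto e^{f_\mu(y,a)}\rho(da\mid y).
\]

\begin{assumption}[Features]\label{ass}
The feature $\psi$ is Borel and is $C^2$ in $x$. For some $L_0,L_1,L_2\in(0,\infty)$ we have $|\psi|\le L_0$, $|\nabla_x\psi|\le L_1$ and $\|\nabla_x^2\psi\|_{\rm op}\le L_2$ everywhere.
\end{assumption}

This is Assumption~1(a) of \cite{malo} without uniform continuity of the Hessian. Let $k_\mu(y)=\KL(\pi_\mu(\cdot\mid y)\|\rho(\cdot\mid y))\in[0,2L_0]$ and $h(y)=\ind_{\{\min_iz_i\ge0\}}$. The action relative entropy is $\Ac(\mu)=\E_{\pi_\mu}\sum_t\beta^th(y_t)k_\mu(y_t)$.

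The \emph{interpolation} of a coupling $\gamma$ of $\mu_0$ and $\mu_1$ is the law $\mu_\vartheta$ of $(1-\vartheta)x_0+\vartheta x_1$ under $\gamma$, $\vartheta\in[0,1]$. We put $W_\gamma^2=\int|x_1-x_0|^2d\gamma$. The interpolation is a \emph{generalized geodesic} with base $\Xi$ if $\gamma$ is the law of $(x_0,x_1)$ in a triple $(x,x_0,x_1)$ in which $x$ has law $\Xi$ and both pairs $(x,x_i)$ are optimally coupled. A functional $\phi$ is \emph{$\lambda$-convex along generalized geodesics} if, for all $\Xi,\mu_0,\mu_1$ in its domain, one such curve satisfies
\begin{equation}\label{eq:convex}
 \phi(\mu_\vartheta)\le(1-\vartheta)\phi(\mu_0)+\vartheta\phi(\mu_1)-\tfrac\lambda2\vartheta(1-\vartheta)W_\gamma^2 .
\end{equation}
A regularizer $\Hc:\Ptwo\to[0,\infty]$ is \emph{admissible with curvature} $\lambda_\Hc$ if it has this property with $\lambda=\lambda_\Hc$, is narrowly lower semicontinuous, and has a nonempty domain $\Mc$. Examples are weight decay $\int\frac12|x|^2d\mu$, with $\lambda_\Hc=1$, and relative entropy to $N(0,\sigma^2I)$, with $\lambda_\Hc=\sigma^{-2}$ \cite[Proposition~7]{malo}.

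For $\eta\ge0$ and $\kappa>0$, define the \emph{loss}, the \emph{shortfall} and its sublevel sets by
\[
 F=\frac{\bar u}{\db}-V_m+\eta\Ac,\qquad
 \Ec=F+\kappa\Hc=\frac{\bar u}{\db}+\Jc_m,\qquad
 \Mc_E=\{\mu\in\Mc:\Ec(\mu)\le E\}.
\]
The loss takes values in $[0,R]$, where
\[
 R=\frac{m+\bar u+2\eta L_0}{\db}.
\]

\subsection{The gradient flow}

We use the following facts from Ambrosio, Gigli and Savar\'e \cite[Theorems~4.0.4, 4.1.2 and~11.2.1]{ags}. Let $\phi$ be proper, bounded below, lower semicontinuous in $W_2$, and $\lambda$-convex along generalized geodesics for some $\lambda\in\R$.
\begin{itemize}
\item[(F1)] From any initial law in the domain of $\phi$, the scheme $\nu^{j+1}=\arg\min\{\phi+W_2^2(\cdot,\nu^j)/(2\epsilon)\}$ is uniquely solvable for small $\epsilon>0$. As $\epsilon\downarrow0$ it converges to a $W_2$-continuous curve $(\mu_\ell)_{\ell\ge0}$, the \emph{gradient flow}. This curve is the unique solution of the evolution variational inequality, and $\phi$ is nonincreasing along it. Any two flows satisfy $W_2(\mu_\ell,\mu'_\ell)\le e^{-\lambda\ell}W_2(\mu_0,\mu_0')$.
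\item[(F2)] If $\lambda>0$, then $\phi$ has a unique minimizer $\mu^*$. Moreover $W_2(\mu_\ell,\mu^*)\le e^{-\lambda\ell}W_2(\mu_0,\mu^*)$ and $\phi(\mu_\ell)-\phi(\mu^*)\le e^{-2\lambda\ell}[\phi(\mu_0)-\phi(\mu^*)]$.
\end{itemize}

\section{The curvature deficit at a given loss}\label{sec:deficit}

The second derivative of the loss is a correlation between the cost and a martingale built from the scores. We first isolate the problem of making this correlation large. Let $\Tc$ be an independent time with $\Pp(\Tc\ge t)=\beta^t$ for $t=0,1,\dots$.

\begin{definition}[Scenarios and the deficit profile]\label{def:profile}
A \emph{scenario} is a random sequence $(\omega_t)_{t\ge-1}$ in a Polish space, with natural filtration $(\Fc_t)$, together with Borel functions
\[
 \xi_t\in[-L_1,L_1],\qquad\zeta_t\in[-L_2,L_2],\qquad c_t\in[0,1]
\]
of $(\omega_{-1},\dots,\omega_t)$ for $t\ge0$. Put
\begin{gather*}
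 M_t=\sum_{j=0}^t\bigl(\xi_j-\E[\xi_j\mid\Fc_{j-1}]\bigr),\qquad
 N_t=\sum_{j=0}^t\bigl(\zeta_j-\E[\zeta_j\mid\Fc_{j-1}]\bigr),\\
 \langle M\rangle_t=\sum_{j=0}^t\Var(\xi_j\mid\Fc_{j-1}),\qquad
 Y_t=\langle M\rangle_t-M_t^2-N_t .
\end{gather*}
The \emph{deficit profile} is the supremum over scenarios
\[
 g(v)=\sup\{\E[c_\Tc Y_\Tc]:\E c_\Tc\le v\},\qquad v\ge0 .
\]
A scenario is \emph{absorbing} if $c_t$ is $\{0,1\}$-valued and nondecreasing in $t$. The supremum over absorbing scenarios is $\gabs(v)\le g(v)$.
\end{definition}

The profile depends only on $(\beta,L_1,L_2)$, and $g(v)=g(1)$ for $v\ge1$. Absorbing scenarios describe models in which failure is the only source of loss. For $E\in[0,\infty]$ we define the \emph{threshold}
\begin{equation}\label{eq:C}
 C(E)=R\,g\Bigl(\frac ER\Bigr)
 +\frac1{\db}\Bigl(L_2+\frac{4L_1^2}{\sqrt{\db}}\Bigr)
 \min\Bigl\{\eta L_0,\sqrt{2(1+L_0)\db\,\eta E}\Bigr\}.
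\end{equation}
The second term is zero when $\eta=0$. Multiplying the cost of a scenario by a constant in $(0,1)$ shows that $g(v)/v$ is nonincreasing. Hence
\begin{equation}\label{eq:mono}
 C(E)\text{ is nondecreasing}\qquad\text{and}\qquad C(E)/E\text{ is nonincreasing}.
\end{equation}

\begin{proposition}[Curvature at a given loss]\label{prop:deficit}
Under Assumption~\ref{ass}, $F$ is Lipschitz in $W_2$. Along the interpolation of any coupling $\gamma$, the function $\vartheta\mapsto F(\mu_\vartheta)$ is $C^2$, and
\[
 \frac{d^2}{d\vartheta^2}F(\mu_\vartheta)\ge-C\bigl(F(\mu_\vartheta)\bigr)W_\gamma^2 .
\]
\end{proposition}

To evaluate the profile, put $\Psi(s)=\max_{p\in[0,1]}\{\log(1-p+pe^s)-ps\}$. This function is convex, and $0\le\Psi(s)\le s^2/8$ by Hoeffding's lemma \cite{hoeffding}. Let $\chi>0$ be the unique solution of the first relation below. The second then follows from the bound on $\Psi$:
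\begin{equation}\label{eq:chi}
 \chi L_1^2+\Psi(2\chi L_2)=\theta,\qquad\qquad
 \frac1\chi\le\frac{L_1^2}{\theta}+\frac{L_2}{\sqrt{2\theta}} .
\end{equation}

\begin{proposition}[Size of the profile]\label{prop:size}
Let $0<v\le1$.
\begin{enumerate}
\item[(i)] \emph{Explicit bounds.}
\[
 0<g(v)\le\min\Bigl\{\frac v\chi\log\frac e{\beta v},\ \frac{L_1^2}{\db}+\frac{L_2}{2\sqrt{\db}}\Bigr\}.
\]
\item[(ii)] \emph{Order.} For $\beta\ge1/2$, both $g(v)$ and $\gabs(v)$ lie between two universal positive multiples of
\[
 v\log\frac ev\,\Bigl(\frac{L_1^2}{\db}+\frac{L_2}{\sqrt{\db}}\Bigr).
\]
\item[(iii)] \emph{Rare losses.} As $v\downarrow0$ with $\beta,L_1,L_2$ fixed, $g(v)\sim\gabs(v)\sim\chi^{-1}v\log(1/v)$.
\item[(iv)] \emph{Long horizons.} Let $\Upsilon=\Tc_\infty(1-Z^2)$, where $\Tc_\infty$ is exponential with mean one and $Z$ is an independent standard normal variable. With $v,L_1,L_2$ fixed,
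\[
 \lim_{\beta\uparrow1}\db\,g(v)=L_1^2\inf_{s\ge0}\{sv+\E(\Upsilon-s)^+\}.
\]
At $v=1$ the limit is $L_1^2\sqrt{2/(\pi e)}$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:deficit}. Part~(i) and $\theta\ge\db$ give Eq.~\eqref{eq:intro}, and part~(iv) gives Eq.~\eqref{eq:global}. The logarithm has a simple source. A failure of discounted probability $v$ can occur after about $\theta^{-1}\log(1/v)$ actions, and each of these actions adds to the curvature.

\section{Convergence and the exact threshold}\label{sec:flow}

Proposition~\ref{prop:deficit} shows that a supply above $C(E)$ outweighs the deficit at every law in $\Mc_E$. A priori this leaves room for several components of $\Mc_E$, each with its own minimizer, separated by laws of large loss and strongly negative curvature. The next result excludes this without any additional supply.

\begin{proposition}[Convexity of the sublevel set]\label{prop:sublevel}
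Let Assumption~\ref{ass} hold, let $\Hc$ be admissible, and let $0<E<\infty$ satisfy
\begin{equation}\label{eq:budget}
 \Lambda(E):=\kappa\lambda_\Hc-C(E)>0 .
\end{equation}
Then the functional $\Ec_E$, equal to $\Ec$ on $\Mc_E$ and to $+\infty$ elsewhere, is $\Lambda(E)$-convex along generalized geodesics.
\end{proposition}

The reason is that two laws of small shortfall both have a small regularization cost, and so they are close. A Sturm comparison shows that the curve between them is too short to rise above the level $E$ and return.

\begin{theorem}[Convergence above the threshold]\label{thm:flow}
Let Assumption~\ref{ass} hold, let $\eta\ge0$, and let $\Hc$ be admissible. Then $\Jc_m$ has a unique gradient flow from every law in $\Mc$. Suppose that $E\in(0,\infty]$, that $\Mc_E$ is nonempty, and that Eq.~\eqref{eq:budget} holds. Then $\Jc_m$ has a unique minimizer $\mu^*$ over all of $\Mc$, and flows from $\mu_0,\mu_0'\in\Mc_E$ satisfy, for every $\ell\ge0$,
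\begin{align*}
 W_2(\mu_\ell,\mu'_\ell)&\le e^{-\Lambda(E)\ell}\,W_2(\mu_0,\mu_0'),\\
 W_2(\mu_\ell,\mu^*)&\le e^{-\Lambda(E)\ell}\,W_2(\mu_0,\mu^*),\\
 \Jc_m(\mu_\ell)-\Jc_m(\mu^*)&\le e^{-2\Lambda(E)\ell}\,[\Jc_m(\mu_0)-\Jc_m(\mu^*)].
\end{align*}
\end{theorem}

The convergence results of this section are proved in Appendix~\ref{app:flow}.

\begin{remark}[Comparison with the earlier condition]
For $\eta=0$, Proposition~\ref{prop:size}(i) gives
\[
 C(E)\le C(\infty)\le(m+\bar u)\bigl[L_1^2\db^{-2}+\tfrac12L_2\db^{-3/2}\bigr]<C_m .
\]
For $\eta>0$ the middle bound increases by $\eta L_0[L_2(\db^{-3/2}+\db^{-1})+L_1^2(2\db^{-2}+4\db^{-3/2})]$. If $\beta\ge1/2$, this is less than $\eta C_\Ac$, because the constant of \cite{malo} is then at least $\frac52L_0(L_2\db^{-2}+L_1^2\db^{-3})$. For any $\beta$, under the assumptions of \cite{malo} one may replace $C$ by $\min\{C,C_m+\eta C_\Ac\}$. Indeed, the proof uses only Eq.~\eqref{eq:mono}, the boundedness of $C$ and the inequality of Proposition~\ref{prop:deficit}, and that inequality holds with the constant $C_m+\eta C_\Ac$ by \cite[Proposition~16]{malo}. At fixed $E$, the threshold \eqref{eq:C} grows like $\sqrt\eta$ in the action weight, whereas \eqref{eq:old} grows like $\eta$.
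\end{remark}

Splitting the return at failure gives
\begin{equation}\label{eq:split}
 \Ec(\mu)=\frac{m+\bar u}{\db}\,q_\beta(\mu)+\E_{\pi_\mu}\sum_{t<\tau}\beta^t(\bar u-r_m)+\eta\Ac(\mu)+\kappa\Hc(\mu).
\end{equation}
Here $0\le\bar u-r_m\le\bar u-u+B$ at every price. The shortfall therefore stays bounded when the initial law has bounded barrier and regularization costs and a risk of order $1/m$.

\begin{corollary}[Logarithmic dependence on the price]\label{cor:price}
Let Assumption~\ref{ass} hold, let $\Hc$ be admissible, and let $\eta=0$, $0<E\le R$ and $\mu_0\in\Mc_E$. If
\[
 \Lambda:=\kappa\lambda_\Hc-\frac E\chi\log\frac{e(m+\bar u)}{\beta\db E}>0,
\]
then the conclusions of Theorem~\ref{thm:flow} hold with rate $\Lambda$, and for every $\bar\mu\in\Mc$,
\[
 q_\beta(\mu_\ell)\le\frac{\db}{m+\bar u}\bigl[\Ec(\bar\mu)+Ee^{-2\Lambda\ell}\bigr].
\]
As $m\to\infty$ with $E,\bar u,\beta,L_1,L_2$ fixed, $C(E)\sim\chi^{-1}E\log m$.
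\end{corollary}

\begin{remark}[Unavoidable losses]
The ideal value $\bar u/\db$ can be replaced by any Bellman upper bound. Let $w$ be bounded and Borel, and suppose that $\Delta(y,a)=w(y)-\bar r_m(y,a)-\beta\int w\,d\mathsf P(\cdot\mid y,a)$ lies in $[0,\bar\Delta]$, with $\bar\Delta>0$. Telescoping gives $\E w(y_0)-V_m=\E\sum_t\beta^t\Delta(y_t,a_t)$. The proofs of Proposition~\ref{prop:deficit} and Theorem~\ref{thm:flow} apply unchanged with $\Delta$, $\bar\Delta$ and $\E w(y_0)$ in place of $\bar u-\bar r_m$, $m+\bar u$ and $\bar u/\db$. If the optimal clipped value function is Borel, it is such a $w$, with $\bar\Delta=(m+\bar u)/\db$. The level $E$ is then the regret of the initial policy plus its regularization cost.
\end{remark}

\subsection{Arbitrary initial laws}

A schedule transfers the condition from the initial law to the optimum. In the next statement, $\Ec$ and $\Mc_E$ refer to the final strength $\kappa$.

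\begin{theorem}[Convergence under a finite schedule]\label{thm:schedule}
Let Assumption~\ref{ass} hold, let $\Hc$ be admissible, and suppose that $\kappa\lambda_\Hc>C(\inf\Ec)$. Then there are $E\in(0,\infty)$, $r>1$ and an integer $n\ge1$ with
\[
 \Lambda:=\Lambda(E)>0,\qquad\inf\Ec\le E/r^2,\qquad r^nC(E)\ge C(\infty).
\]
Fix any such numbers and any $\mu_0\in\Mc$. Run the flow at strength $r^n\kappa$ for a time $\ell_0$, and then, for $j=n,\dots,1$, at strength $r^j\kappa$ for a time $\ell_j$, where
\[
 \ell_0=\frac1{2r^n\Lambda}\log^+\frac{\Ec(\mu_0)}{(1-r^{-2})E},\qquad
 \ell_j=\frac{\log(1+r)}{2r^j\Lambda}.
\]
The resulting law lies in $\Mc_E$. From there, the flow at strength $\kappa$ converges to the unique global minimizer at the rates of Theorem~\ref{thm:flow}.
\end{theorem}

The schedule lasts at most $\ell_0+\log(1+r)/[2\Lambda(r-1)]$, and $\ell_0\to0$ as $n$ grows.

\subsection{Failure of convergence below the threshold}

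For $K>0$ and $d=1$ we consider two regularizers with supply $\kappa\lambda_\Hc=K$. The first is weight decay with $\kappa=K$. The second is relative entropy to $N(0,\sigma^2)$ with $\kappa=K\sigma^2$.

\begin{theorem}[Exactness of the threshold and the rate]\label{thm:sharp}
Let $\eta=0$, and fix $\beta,m,\bar u,L_1,L_2$ and $0<E<\infty$. The models below have these parameters and satisfy Assumption~\ref{ass} for some $L_0$, with a uniformly continuous Hessian.
\begin{enumerate}
\item[(i)] Let $0<K<C(E)$. There is a model with the following property, under weight decay and under relative entropy for all small $\sigma$. For some $E'<E$ and $\epsilon_0>0$, every flow started in a certain nonempty relatively open subset of $\Mc_{E'}$ satisfies
\[
 \Jc_m(\mu_\ell)\ge\inf\Jc_m+\epsilon_0\qquad\text{for all }\ell\ge0 .
\]
In a second model, $\inf\Ec<E$ and $\Jc_m$ does not have a unique minimizer.
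\item[(ii)] If $0<K<R\,\gabs(E/R)$, the models in (i) can be chosen with constant utility and with $F=Rq_\beta$.
\item[(iii)] Let $K>C(E)$ and $\epsilon>0$. There is a model in which a flow from $\Mc_E$ under weight decay has $\lim_{\ell\to\infty}\ell^{-1}\log W_2(\mu_\ell,\mu^*)\ge-\Lambda(E)-\epsilon$.
\end{enumerate}
\end{theorem}

We give the construction in Appendix~\ref{app:sharp}. Since $C(R)=C(\infty)$ when $\eta=0$, the theorem also covers convergence from all initial laws. By (ii) and Proposition~\ref{prop:size}(iii), the growth $\chi^{-1}E\log m$ is necessary, with this constant, even when the only aim is to avoid failure.

\section{Examples}\label{sec:examples}

\begin{example}[Size of the thresholds]
Let $\beta=0.95$, $L_1=L_2=1$, $0\le u\le\bar u=1$, $m=100$ and $\eta=0$. Then $C_m=848{,}400$, whereas $C(\infty)\le45{,}000$. Suppose that $\Hc(\mu_0)=0$, that $q_\beta(\mu_0)\le0.01$, and that the initial policy pays no barrier before failure. Equation~\eqref{eq:split} gives $\Ec(\mu_0)\le40$. By Eq.~\eqref{eq:chi} and Proposition~\ref{prop:size}(i), $C(40)\le4{,}500$.
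\end{example}

\begin{example}[Risk reduction at the two thresholds]
The actions are $\pm1$, the reference is uniform, and $\psi=a\sin x$. The reward is $\bar u$ before failure, and failure occurs at index $n-1$ exactly when the first $n$ actions all equal $-1$. Fix $\beta$, let $\eta=0$, and choose $m$ so that $R=2^n\beta^{1-n}$. With $\alpha=\int\sin x\,d\mu$,
\[
 F(\mu)=\frac{q_\beta(\mu)}{q_\beta(\delta_0)}=\Bigl(\frac2{1+e^{2\alpha}}\Bigr)^n\in\bigl[e^{-2n|\alpha|},e^{-n\alpha}\bigr].
\]
Train with weight decay from $\delta_0$, whose shortfall is one. Under \eqref{eq:old} we have $\kappa\ge2^n$, so $\alpha^2\le2^{1-n}$ along the whole flow. The risk then stays within a factor $1+o(1)$ of its initial value as $n\to\infty$. Theorem~\ref{thm:flow} applies with $\kappa=2C(1)=O(n)$. Comparison with the point mass at $\arcsin(n^{-1}\log n)$ gives $\Ec(\mu^*)=O(n^{-1}\log^2n)$. At this strength the ratio of final to initial risk tends to zero.
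\end{example}

\section{Scope and conclusion}\label{sec:scope}

\subsection{Scope of the guarantees}

The threshold is exact over the class of models with given $(\beta,m,\bar u,L_1,L_2)$ and shortfall level. A particular model can converge at a smaller strength, and so may a subclass with a prescribed $L_0$ or a prescribed prior. We do not decide the boundary case $\kappa\lambda_\Hc=C(E)$. For $\eta>0$ we prove sufficiency only. The logarithmic growth in the price refers to a bounded shortfall. If the risk $q$ stays fixed while $m$ grows, the threshold is linear in $m$, with a slope of order $q\log(e/q)$. All results concern the exact flow. They do not cover discrete steps or estimated gradients.

\subsection{Conclusion}

The regularizer has to cover the curvature deficit only at the level where training starts, or at the optimal level if the strength is lowered in stages. Without action regularization, no smaller supply gives a guarantee for all models. When the price is matched to a small risk, the required strength is logarithmic in the price, and guaranteed convergence is compatible with a large reduction of that risk.

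\appendix
\numberwithin{equation}{section}

\section{Proofs of the curvature bounds}\label{app:deficit}

In every scenario, orthogonality of martingale increments and $\E(\Tc+1)=1/\db$ give
\begin{equation}\label{eq:moments}
 \E M_\Tc^2=\E\langle M\rangle_\Tc\le L_1^2/\db,\qquad
 \E N_\Tc=0,\qquad\E N_\Tc^2\le L_2^2/\db .
\end{equation}

\subsection{The second derivative of the loss}

\begin{proof}[Proof of Proposition~\ref{prop:deficit}]
We may assume $W=W_\gamma>0$. Dots denote derivatives in $\vartheta$, and $f,\pi,k$ are evaluated at $\mu_\vartheta$. By dominated convergence, $f$ is $C^2$ in $\vartheta$ at every $(y,a)$, with $|\dot f|\le L_1W$ and $|\ddot f|\le L_2W^2$. At a fixed state, the first two derivatives of $\log(d\pi/d\rho)$ are
\[
 \dot f-\E_\pi\dot f\qquad\text{and}\qquad\ddot f-\E_\pi\ddot f-\Var_\pi\dot f .
\]
Differentiating $k=\E_\pi f-\log\int e^fd\rho$ gives
\begin{equation}\label{eq:kdot}
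 \dot k=\Cov_\pi(f,\dot f),\qquad
 \ddot k=\Var_\pi\dot f+\Cov_\pi(f,\ddot f)+\E_\pi[(f-\E_\pi f)(\dot f-\E_\pi\dot f)^2].
\end{equation}

The trajectory under $\pi$ defines a scenario, with $\omega_{-1}=y_0$, $\omega_t=(a_t,y_{t+1})$ and
\[
 \xi_t=\frac{\dot f(y_t,a_t)}W,\qquad
 \zeta_t=\frac{\ddot f(y_t,a_t)}{W^2},\qquad
 c_t=\frac{\bar u-\bar r_m(y_t,a_t)+\eta h(y_t)k(y_t)}{\db R}.
\]
It satisfies $F(\mu_\vartheta)=R\,\E c_\Tc$. The density of $(y_0,a_0,\dots,y_t,a_t)$ with respect to its law under $\rho$ is $\varrho_t=\prod_{j\le t}(d\pi/d\rho)(a_j\mid y_j)$, and
\begin{equation}\label{eq:lr}
 \dot\varrho_t=W\varrho_tM_t,\qquad
 \ddot\varrho_t=W^2\varrho_t(M_t^2-\langle M\rangle_t+N_t)=-W^2\varrho_tY_t .
\end{equation}
For fixed $t$ these quantities are bounded, so $\E c_t=\E_\rho[\varrho_tc_t]$ is $C^2$ in $\vartheta$. Its first two derivatives are expectations under $\pi$ of variables bounded by a constant times $(t+1)^2$, uniformly in $\vartheta$. The discounted series can therefore be differentiated twice term by term. With $h$ and $k$ evaluated at $y_\Tc$,
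\begin{align}
 \dot F&=RW\,\E[c_\Tc M_\Tc]+\frac\eta{\db}\E[h\dot k],\nonumber\\
 \ddot F&=-RW^2\,\E[c_\Tc Y_\Tc]+\frac\eta{\db}\E[h(2W\dot kM_\Tc+\ddot k)].\label{eq:Fdd}
\end{align}
The first line is bounded by $(RL_1/\sqrt{\db}+\eta L_0L_1/\db)W$ in absolute value, which proves the Lipschitz property. By the definition of $g$, the first term of \eqref{eq:Fdd} is at least $-R\,g(F/R)W^2$.

For the second term, put $\varsigma^2=\Var_\pi f\le L_0^2$. Equation~\eqref{eq:kdot} and Cauchy--Schwarz give $|\dot k|\le\varsigma L_1W$ and $\ddot k\ge-\varsigma(L_2+2L_1^2)W^2$. With \eqref{eq:moments} we obtain
\begin{equation}\label{eq:action}
 \E[h(2W\dot kM_\Tc+\ddot k)]\ge-\Bigl(L_2+\frac{4L_1^2}{\sqrt{\db}}\Bigr)\sqrt{\E[h\varsigma^2]}\;W^2 .
\end{equation}
We compare $\varsigma^2$ with $k$ by the self-concordance argument of Bach \cite{bach}. The function $\Theta(s)=\log\int e^{sf}d\rho$ satisfies $|\Theta'''|\le b\,\Theta''$ with $b=2L_0$. Thus $\Theta''(s)\ge e^{-b(1-s)}\varsigma^2$ on $[0,1]$, and
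\[
 k=\int_0^1s\,\Theta''(s)\,ds\ge\frac{b-1+e^{-b}}{b^2}\,\varsigma^2\ge\frac{\varsigma^2}{2+b}.
\]
The last step is the inequality $b-2+(2+b)e^{-b}\ge0$, whose left side vanishes at zero and is nondecreasing. Since $\E[hk]=\db\Ac$ and $\eta\Ac\le F$,
\[
 \eta\sqrt{\E[h\varsigma^2]}\le\min\Bigl\{\eta L_0,\sqrt{2(1+L_0)\db\,\eta F}\Bigr\}.
\]
Inserting this in \eqref{eq:action} and \eqref{eq:Fdd} completes the proof.
\end{proof}

\subsection{Evaluation of the profile}

To \emph{thin} a scenario, we include an independent Bernoulli variable in $\omega_{-1}$ and multiply all costs by it. This scales $\E c_\Tc$ and $\E[c_\Tc Y_\Tc]$ by the same factor and preserves absorption. Hence, if an absorbing scenario has $Y_t\ge y\ge0$ whenever $c_t=1$, then
\begin{equation}\label{eq:thin}
 \gabs(v)\ge y\min\{v,\E c_\Tc\}.
\end{equation}
In the constructions below, every $\xi_t$ and $\zeta_t$ that is not specified is zero. The \emph{three-point scenario} has $\xi_0$ uniform on $\{-L_1,0,L_1\}$ and $c_t=\ind_{\{\xi_0=0\}}$. It satisfies the hypothesis of \eqref{eq:thin} with $y=2L_1^2/3$.

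\begin{proof}[Proof of Proposition~\ref{prop:size}]
(i) The three-point scenario gives $g(v)>0$. The second upper bound follows from $\E[c_\Tc Y_\Tc]\le\E\langle M\rangle_\Tc+\frac12\E|N_\Tc|$ and \eqref{eq:moments}.

For the first upper bound we use the exponential supermartingale familiar from ruin theory. A variable $U\in[0,1]$ of mean $p$ has $\E e^{sU}\le1-p+pe^s$. Applying this conditionally to $U=(L_2-\zeta_t)/(2L_2)$, with $s=2\chi L_2$ and $N_{-1}=0$, gives
\[
 \E\bigl[e^{\chi(L_1^2-N_t+N_{t-1})}\mid\Fc_{t-1}\bigr]\le e^{\chi L_1^2+\Psi(2\chi L_2)}=1/\beta .
\]
Therefore $S_t=\beta\,e^{\chi[(t+1)L_1^2-N_t]}\ind_{\{\Tc\ge t\}}$ is a nonnegative supermartingale for the filtration generated by $\Fc_t$ and $\min\{\Tc,t\}$, and $\E S_0\le1$. Since $S_\Tc\ge\beta e^{\chi Y_\Tc}$, the maximal inequality gives $\Pp(Y_\Tc>x)\le e^{-\chi x}/\beta$. If $\E c_\Tc\le v$, it follows that
\[
 \E[c_\Tc Y_\Tc]\le\int_0^\infty\E[c_\Tc\ind_{\{Y_\Tc>x\}}]\,dx
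 \le\int_0^\infty\min\{v,e^{-\chi x}/\beta\}\,dx=\frac v\chi\log\frac e{\beta v}.
\]

(ii) For $\beta\ge1/2$ we have $\db\le\theta\le2\db$, so (i) and \eqref{eq:chi} give the upper bound. For the lower bound it suffices to treat the two terms separately. Put $l=\log(e/v)$.

Let $n=2\lceil l/(2\theta)\rceil$, and let $\xi_0,\dots,\xi_{n-1}$ be independent and uniform on $\{\pm L_1\}$. Set $c_t=1$ if $t\ge n-1$ and $M_{n-1}^2\le nL_1^2/2$, and $c_t=0$ otherwise. The event $M_{n-1}^2\le nL_1^2/2$ has positive probability for every even $n$, and by the central limit theorem this probability is at least a universal $p_0>0$. As $(n-2)\theta\le l$, we have $\E c_\Tc\ge p_0\beta^{n-1}\ge p_0v/(2e)$. Apply \eqref{eq:thin} with $y=nL_1^2/2\ge lL_1^2/(4\db)$.

Next define $a>0$ by $\cosh a=1/\beta$, so that $a\le2\sqrt{\db}\le\sqrt2$, and put $j=\lceil l/a\rceil$. Let the $\zeta_t$ be fair signs times $L_2$ until $-N$ first reaches $jL_2$, after $\nu$ steps, and zero afterward. Set $c_t=\ind_{\{t\ge\nu-1\}}$. The first-passage formula for the simple random walk gives $\E c_\Tc\ge\E\beta^\nu=e^{-ja}\ge ve^{-1-\sqrt2}$. Apply \eqref{eq:thin} with $y=jL_2\ge lL_2/(2\sqrt{\db})$.

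(iii) By (i), only a lower bound on $\gabs$ is needed. Put $s=2\chi L_2$, let $p\in(0,1)$ attain $\Psi(s)$, and set
\[
 p'=\frac{pe^s}{1-p+pe^s},\qquad y=L_1^2+2L_2(p'-p).
\]
The binary relative entropy is $\mathrm{kl}(p'\|p)=s(p'-p)-\Psi(s)$, so \eqref{eq:chi} gives $\theta+\mathrm{kl}(p'\|p)=\chi y$. For even $n$ and $t<n$, take $\xi_t$ uniform on $\{\pm L_1\}$ and $\zeta_t=L_2(1-2U_t)$ with $U_t$ Bernoulli of mean $p$, all independent. Let $c_t$ be the indicator that $t\ge n-1$, $M_{n-1}=0$ and $\sum_{j<n}U_j=\lceil np'\rceil$. Then $Y_t\ge ny$ whenever $c_t=1$, and by Stirling's formula
\[
 \E c_\Tc=\exp\{-n[\theta+\mathrm{kl}(p'\|p)]+O(\log n)\}=\exp\{-n\chi y+O(\log n)\}.
\]
Fix $\epsilon\in(0,1)$, and let $n$ be the largest even integer with $n\chi y\le(1-\epsilon)\log(1/v)$. For small $v$ we have $\E c_\Tc\ge v$. Equation~\eqref{eq:thin} then gives $\gabs(v)\ge vny=(1-\epsilon-o(1))\chi^{-1}v\log(1/v)$.

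(iv) Dividing $\xi$ by $L_1$ and $\zeta$ by $L_1^2$, we may assume $L_1=1$. We first show by Lindeberg's replacement method that, for $s\ge0$ and $n=t+1$,
\begin{equation}\label{eq:lind}
 \E(\langle M\rangle_t-M_t^2-s)^+\le\E(n(1-Z^2)-s)^++O(n^{3/4}),
\end{equation}
with a universal constant. Let $\phi(x)=(n-s-x^2)^+$ and $\phi_r(x)=\E\phi(x+\sqrt rZ)$. Since $\phi$ is $2\sqrt n$-Lipschitz, Gaussian integration by parts gives $|\phi_r'''|\le2\sqrt n\,\E|Z^2-1|/r$. Put $M_{-1}=\langle M\rangle_{-1}=0$ and
\[
 r_j=n+n^{3/4}-\langle M\rangle_j\ge n^{3/4},\qquad-1\le j\le t .
\]
For $j\ge0$ the variable $r_j$ is $\Fc_{j-1}$-measurable. Given $\Fc_{j-1}$, the increments $M_j-M_{j-1}$ and $\sqrt{r_{j-1}-r_j}\,Z$ have the same first two moments and bounded third absolute moments. Adding the Gaussian increment to the argument of $\phi_{r_j}$ and averaging gives $\phi_{r_{j-1}}$. By Taylor's formula,
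\[
 \E[\phi_{r_j}(M_j)\mid\Fc_{j-1}]=\phi_{r_{j-1}}(M_{j-1})+O(n^{-1/4}).
\]
Summation gives $\E\phi_{r_t}(M_t)\le\phi_{r_{-1}}(0)+O(n^{3/4})\le\phi_n(0)+O(n^{3/4})$. By Jensen's inequality,
\[
 \phi_{r_t}(M_t)\ge(n-s-M_t^2-r_t)^+\ge(\langle M\rangle_t-M_t^2-s)^+-n^{3/4}.
\]
This proves \eqref{eq:lind}.

If $\E c_\Tc\le v$, then $\db\E[c_\Tc Y_\Tc]\le sv+\E(\db Y_\Tc-s)^+$. We condition on $\Tc$, apply \eqref{eq:lind} with $s/\db$ in place of $s$, and use \eqref{eq:moments} and $\E(\Tc+1)^{3/4}\le\db^{-3/4}$. The result is
\[
 \db\,g(v)\le sv+\E\bigl(\db(\Tc+1)(1-Z^2)-s\bigr)^++O(\db^{1/4})+L_2\sqrt{\db}.
\]
As $\beta\uparrow1$, the variable $\db(\Tc+1)$ is bounded in $L^2$ and converges in law to $\Tc_\infty$. This proves the upper limit.

For the lower limit, let all $\xi_t$ be independent fair signs. Then $\db Y_\Tc$ is bounded in $L^2$ and converges in law to $\Upsilon$, which has no atoms. Put $s_v=\inf\{s\ge0:\Pp(\Upsilon>s)<v\}$. For $s>s_v$, the cost $c_t=\ind_{\{\db Y_t>s\}}$ has $\E c_\Tc\le v$ when $\beta$ is close to one. Letting $\beta\uparrow1$ and then $s\downarrow s_v$ gives
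\[
 \liminf_{\beta\uparrow1}\db\,g(v)\ge\E[\Upsilon\ind_{\{\Upsilon>s_v\}}]=s_vv+\E(\Upsilon-s_v)^+,
\]
where the equality holds because $s_v=0$ or $\Pp(\Upsilon>s_v)=v$. At $v=1$ we have $s_v=0$, and the limit is $\E(1-Z^2)^+=\sqrt{2/(\pi e)}$.
\end{proof}

\section{Proofs of the convergence results}\label{app:flow}

\subsection{Convexity of the sublevel set}

\begin{proof}[Proof of Proposition~\ref{prop:sublevel}]
Write $K=\kappa\lambda_\Hc>C(E)$. Let $\Xi,\mu_0,\mu_1\in\Mc_E$, and take a generalized geodesic along which $\Hc$ satisfies \eqref{eq:convex}. Let $\overline H(\vartheta)$ be the right side of that inequality, and put
\[
 \phi(\vartheta)=F(\mu_\vartheta)+\kappa\overline H(\vartheta).
\]
This function is $C^2$, it satisfies $\phi(\vartheta)\ge\Ec(\mu_\vartheta)\ge F(\mu_\vartheta)$, and it equals $\Ec(\mu_\vartheta)$ at both ends. By Proposition~\ref{prop:deficit} and \eqref{eq:mono},
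\begin{equation}\label{eq:phi}
 \phi''\ge[K-C(\phi)]\,W_\gamma^2 .
\end{equation}
Since $\overline H(1/2)\ge\Hc(\mu_{1/2})\ge0$ and $\kappa\Hc(\mu_i)\le E$ for $i=0,1$,
\begin{equation}\label{eq:short}
 KW_\gamma^2\le8E .
\end{equation}

Suppose that $w=\phi-E$ is positive somewhere. As $w(0)\le0$ and $w(1)\le0$, there is an interval $(a,b)\subseteq(0,1)$ on which $w>0$, with $w(a)=w(b)=0$. On this interval \eqref{eq:mono} gives $C(\phi)\le C(E)\phi/E\le K\phi/E$. Equations~\eqref{eq:phi} and~\eqref{eq:short} yield
\[
 w''\ge-\frac{KW_\gamma^2}{E}\,w\ge-8w .
\]
Multiply by $\varphi(\vartheta)=\sin(\pi(\vartheta-a)/(b-a))$ and integrate by parts twice:
\[
 -\frac{\pi^2}{(b-a)^2}\int_a^bw\varphi=\int_a^bw''\varphi\ge-8\int_a^bw\varphi .
\]
Since $\int_a^bw\varphi>0$ and $b-a\le1$, this contradicts $\pi^2>8$.

Thus $\phi\le E$, and the curve stays in $\Mc_E$. Now \eqref{eq:phi} gives $\phi''\ge\Lambda(E)W_\gamma^2$ on $[0,1]$, and therefore
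\[
 \Ec_E(\mu_\vartheta)\le\phi(\vartheta)\le(1-\vartheta)\Ec_E(\mu_0)+\vartheta\Ec_E(\mu_1)-\tfrac12\Lambda(E)\vartheta(1-\vartheta)W_\gamma^2 .\qedhere
\]
\end{proof}

\subsection{The flow at a fixed strength}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The functionals $\Ec$ and $\Jc_m$ differ by a constant. By Propositions~\ref{prop:deficit} and~\ref{prop:size}(i), $\Ec$ is proper, nonnegative, lower semicontinuous in $W_2$ and $(\kappa\lambda_\Hc-C(\infty))$-convex along generalized geodesics, with $C(\infty)<\infty$. Fact (F1) gives the flow, and (F1) and (F2) settle the case $E=\infty$.

Let $E<\infty$. The set $\Mc_E$ is closed and nonempty, so $\Ec_E$ is proper and lower semicontinuous. By Proposition~\ref{prop:sublevel}, (F1) and (F2) apply to $\Ec_E$ with $\lambda=\Lambda(E)$. The functionals $\Ec$ and $\Ec_E$ have the same minimizers, because $\Mc_E$ is a nonempty sublevel set.

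They also have the same flows from $\Mc_E$. Indeed, if $\nu\in\Mc_E$ and $\nu'$ minimizes $\Ec+W_2^2(\cdot,\nu)/(2\epsilon)$, then $\Ec(\nu')\le\Ec(\nu)\le E$. Since $\Ec_E\ge\Ec$ with equality at $\nu'$, the law $\nu'$ also minimizes $\Ec_E+W_2^2(\cdot,\nu)/(2\epsilon)$. The two schemes in (F1) thus coincide, and so do their limits. The estimates for $\Ec_E$ are those of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Proposition~\ref{prop:size}(i) gives $\Lambda(E)\ge\Lambda$. By Theorem~\ref{thm:flow}, $\Ec(\mu_\ell)\le\Ec(\bar\mu)+Ee^{-2\Lambda\ell}$. The risk bound follows because every term in \eqref{eq:split} is nonnegative. The last assertion is Proposition~\ref{prop:size}(iii) with $v=E/R$.
\end{proof}

\subsection{The schedule}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
The function $C$ is continuous on $(0,\infty)$ by \eqref{eq:mono}, and at zero by Proposition~\ref{prop:size}(i). We can therefore choose $E>\inf\Ec$ with $\Lambda(E)>0$, and then $r$ close to one. The integer $n$ exists because $0<C(E)\le C(\infty)<\infty$.

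Put $\Ec^{(j)}=F+r^j\kappa\Hc$. Since $F\ge0$, we have $\Ec^{(j)}\le r^j\Ec$, and so $\inf\Ec^{(j)}\le r^{j-2}E$. In the preliminary stage, $r^n\kappa\lambda_\Hc-C(\infty)\ge r^n\Lambda$. By Theorem~\ref{thm:flow} at the level $\infty$, that stage ends with
\[
 \Ec^{(n)}\le r^{n-2}E+r^n\Ec(\mu_0)e^{-2r^n\Lambda\ell_0}\le r^nE .
\]
Suppose that stage $j$ starts with $\Ec^{(j)}\le r^jE$. By \eqref{eq:mono}, $r^j\kappa\lambda_\Hc-C(r^jE)\ge r^j\Lambda$. We apply Theorem~\ref{thm:flow} at the level $r^jE$ and use $e^{-2r^j\Lambda\ell_j}=1/(1+r)$. The stage ends with
\[
 \Ec^{(j-1)}\le\Ec^{(j)}\le\frac r{1+r}\,r^{j-2}E+\frac1{1+r}\,r^jE=r^{j-1}E .
\]
By induction, stage $1$ ends with $\Ec=\Ec^{(0)}\le E$. Theorem~\ref{thm:flow} gives the rest.
\end{proof}

\section{Proof of exactness}\label{app:sharp}

We turn a nearly optimal scenario into a control problem whose objective has two symmetric wells, and then make one well slightly worse.

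\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the scenario.} For a scenario, put
\[
 D_1=R\,\E[c_\Tc(\langle M\rangle_\Tc-M_\Tc^2)],\qquad D_2=-R\,\E[c_\Tc N_\Tc].
\]
Let $0<K<C(E)=R\,g(E/R)$. After a slight thinning, some scenario has $R\,\E c_\Tc<E$ and $D_1+D_2>K$. We make four changes that preserve these two inequalities.

First, replace $\xi$ by zero if $D_1<0$, and $\zeta$ by zero if $D_2<0$. Second, use a coin in $\omega_{-1}$ to switch to the three-point scenario with a small probability. The numbers $\E c_\Tc,D_1,D_2$ are affine in that probability, so now $D_1>0$ and $D_2\ge0$. Third, if $D_2\ge K$, scale $\zeta$ down until $D_2$ is slightly below $K$. Fourth, multiply $\xi$ and $\zeta$ by a factor slightly below one. We obtain
\begin{equation}\label{eq:scen}
 R\,\E c_\Tc<E,\qquad0\le D_2<K<D_1+D_2,\qquad\sup|\xi|<L_1,\qquad\sup|\zeta|<L_2 .
\end{equation}
None of these changes destroys absorption.

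For $(\alpha_1,\alpha_2)\in\R^2$, tilt the conditional law of each $\omega_t$, $t\ge0$, by $\exp(\alpha_1\xi_t+\alpha_2\zeta_t)$. Let $\Phi_+(\alpha_1,\alpha_2)$ be the resulting value of $R\,\E c_\Tc$, and set
\[
 \Phi(\alpha_1,\alpha_2)=\tfrac12[\Phi_+(\alpha_1,\alpha_2)+\Phi_+(-\alpha_1,\alpha_2)]\in[0,R].
\]
Termwise differentiation of the path density, as in \eqref{eq:lr}, shows that $\Phi$ is $C^2$ with $|\partial_1\Phi|\le RL_1/\sqrt{\db}$. At the origin,
\[
 \Phi_0:=\Phi(0,0)<E,\qquad\partial_1\Phi=0,\qquad\partial_1^2\Phi=-D_1,\qquad\partial_2\Phi=-D_2 .
\]
Fix $D'\in(D_2,K)$ and $\bar\alpha_2>0$ such that
\begin{equation}\label{eq:ridge}
 \Phi(0,\alpha_2)\ge\Phi_0-D'\alpha_2\qquad\text{for }0\le\alpha_2\le\bar\alpha_2 .
\end{equation}

\emph{Step 2: the model.} Let $p\in[0,1)$. At the start, a label $\iota\in\{1,-1,0\}$ is drawn with probabilities $(1-p)/2$, $(1-p)/2$ and $p$. For $\iota=\pm1$ we use the scenario of Step~1. For $\iota=0$ we use the absorbing scenario with $\xi_0$ uniform on $\{\pm L_1/2\}$ and $c_t=\ind_{\{\xi_0>0\}}$.

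The physical state at time $t$ is $(\iota,\omega_{-1},\dots,\omega_{t-1})$, an element of a countable disjoint union of Polish spaces. The action is $\omega_t$, and the transition appends it to the state. The action reference is the regular conditional law of $\omega_t$ in the scenario. There is one resource, with $b_1=\gamma_1=1$ and no consumption, and $B=0$ on $(0,\infty)$. The utility is $u=\bar u-(m+\bar u)c_t$. Hence
\begin{equation}\label{eq:cost}
 \bar u-r_m=(m+\bar u)c_t .
\end{equation}
For $\varepsilon>0$ put
\[
 \varphi_1(x)=\varepsilon^{-1}\sin(\varepsilon x),\qquad
 \varphi_2(x)=\varepsilon^2(1-\cos(x/\varepsilon)).
\]
The feature is $\psi=\iota\xi_t\varphi_1(x)+\zeta_t\varphi_2(x)$ for $\iota=\pm1$, and $\psi=\xi_t\varphi_1(x)$ for $\iota=0$. We have $|\varphi_1'|,|\varphi_2''|\le1$ and $|\varphi_1''|,|\varphi_2'|\le\varepsilon$. By \eqref{eq:scen}, we can fix $\varepsilon$ so small that Assumption~\ref{ass} holds with the given $L_1,L_2$, and that $2\varepsilon^2\le\bar\alpha_2$. Then $0\le\varphi_2(x)\le\min\{x^2/2,\bar\alpha_2\}$. The third derivative of $\psi$ is bounded. With $\alpha_i(\mu)=\int\varphi_i\,d\mu$, the loss is
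\begin{equation}\label{eq:Fmodel}
 F(\mu)=(1-p)\,\Phi(\alpha_1(\mu),\alpha_2(\mu))+\frac{pR}{1+e^{-L_1\alpha_1(\mu)}} .
\end{equation}
In particular, $|F(\mu)-\Phi(\alpha_1(\mu),\alpha_2(\mu))|\le pR$.

\emph{Step 3: two wells.} As $x\to0$,
\[
 \Phi(\varphi_1(x),\varphi_2(x))+\tfrac K2x^2=\Phi_0+\tfrac12(K-D_1-D_2)x^2+o(x^2).
\]
Choose $x_1>0$ with $\varphi_1(x_1)>0$ at which the left side equals $\Phi_0-5\delta$ for some $\delta>0$. Take $\mu_0=\delta_{x_1}$ under weight decay and $\mu_0=N(x_1,\sigma^2)$ under relative entropy. In both cases $\kappa\Hc(\mu_0)=Kx_1^2/2$. If $pR<\delta$ and $\sigma$ is small, then
\begin{equation}\label{eq:start}
 \alpha_1(\mu_0)>0,\qquad\Ec(\mu_0)<E':=\Phi_0-3\delta<E .
\end{equation}

Next, every $\mu\in\Mc$ satisfies
\begin{equation}\label{eq:reg}
 \kappa\Hc(\mu)\ge D'\alpha_2(\mu)-\delta .
\end{equation}
For weight decay this follows from $D'<K$ and $\varphi_2\le x^2/2$. For relative entropy, the Donsker--Varadhan inequality applied to $D'x^2/(2\kappa)$ gives
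\[
 \frac{D'}2\int x^2d\mu\le\kappa\Hc(\mu)-\frac{K\sigma^2}2\log\Bigl(1-\frac{D'}K\Bigr),
\]
which implies \eqref{eq:reg} for small $\sigma$. Put $\bar\alpha_1=\delta\sqrt{\db}/(RL_1)$. If $|\alpha_1(\mu)|\le\bar\alpha_1$, then the bound on $\partial_1\Phi$ and Eqs.~\eqref{eq:ridge} and~\eqref{eq:reg} give
\begin{equation}\label{eq:wall}
 \Ec(\mu)\ge[\Phi_0-D'\alpha_2(\mu)-\delta-pR]+[D'\alpha_2(\mu)-\delta]>E' .
\end{equation}

The map $\alpha_1$ is $W_2$-continuous. The set $\mathcal U=\{\mu\in\Mc_{E'}:\alpha_1(\mu)>0\}$ is therefore relatively open in $\Mc_{E'}$. It is nonempty by \eqref{eq:start}, and $\alpha_1>\bar\alpha_1$ on it by \eqref{eq:wall}. A flow is continuous and does not increase $\Ec$, so by \eqref{eq:wall} it cannot leave $\mathcal U$.

Let $\check\mu$ be the image of $\mu$ under $x\mapsto-x$. This reflection preserves $\Hc$ and $\alpha_2$ and reverses the sign of $\alpha_1$. Since $\Phi$ is even in $\alpha_1$, Eq.~\eqref{eq:Fmodel} gives, for $\mu\in\mathcal U$,
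\[
 \Ec(\mu)-\inf\Ec\ge\Ec(\mu)-\Ec(\check\mu)\ge pR\tanh(L_1\bar\alpha_1/2).
\]
Any $p>0$ with $pR<\delta$ proves the first assertion of (i). For $p=0$ the objective is invariant under reflection. By \eqref{eq:start} and \eqref{eq:wall}, a minimizer has $\alpha_1\ne0$, so its reflection is a different minimizer. This proves the second assertion.

\emph{Step 4: failure as the only loss.} Under the hypothesis of (ii), start Step~1 from an absorbing scenario. In Step~2, take $u\equiv\bar u$ and let the consumption at time $t$ be $2c_t$. The next reserve equals one when $c_t=0$ and is negative when $c_t=1$. Thus \eqref{eq:cost} still holds, $F=Rq_\beta$, and Step~3 is unchanged.

\emph{Step 5: the rate.} Let $K>C(E)$, and choose $K'>0$ with $C(E)-\epsilon<K'<C(E)$. Build the model of Steps~1 and~2 for $K'$, with $p=0$, and use weight decay of strength $K$. By \eqref{eq:scen} and the definition of $g$, we have $K'<D_1+D_2\le C(E)$. The even $C^2$ function $J(x)=\Ec(\delta_x)$ therefore satisfies
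\[
 J(0)<E,\qquad J''(0)=K-D_1-D_2\in(0,\Lambda(E)+\epsilon).
\]
Under weight decay, the flow from a point mass is $\delta_{x(\ell)}$ with $dx/d\ell=-J'(x)$. This is the case of one unit in \cite[Proposition~13]{malo}. The law $\delta_0$ is thus stationary and lies in $\Mc_E$, so $\mu^*=\delta_0$ by Theorem~\ref{thm:flow}. For small $x(0)\ne0$, the initial law lies in $\Mc_E$, and $x(\ell)$ tends to zero without vanishing. Hence $\frac d{d\ell}\log|x(\ell)|\to-J''(0)$. Since $W_2(\delta_{x(\ell)},\mu^*)=|x(\ell)|$, this proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics} 4:384--414, 2010.

\bibitem{chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Transactions on Machine Learning Research}, 2022.

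\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58:13--30, 1963.

\bibitem{lascu} R.-A.~Lascu and M.~B.~Majka. Non-convex entropic mean-field optimization via Best Response flow. arXiv:2505.22760, 2025.

\bibitem{leahy} J.-M.~Leahy, B.~Kerimkulov, D.~\v Si\v ska and \L.~Szpruch. Convergence of policy gradient for entropy regularized MDPs with neural network approximation in the mean-field regime. \emph{ICML}, 2022. arXiv:2201.07296.

\bibitem{malo} P.~Malo, L.~Viitasaari, A.~Suominen, E.~Vilkkumaa and O.~Tahvonen. The price of failure risk: clipped barrier policy gradients with convex regularization. arXiv:2411.19193. Statement numbers refer to the revised version with this title.

\bibitem{marteau} U.~Marteau-Ferey, F.~Bach and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. \emph{NeurIPS}, 2019.

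\bibitem{mei} J.~Mei, Y.~Gao, B.~Dai, C.~Szepesv\'ari and D.~Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. \emph{ICML}, 2021.

\bibitem{milne} T.~Milne. Piecewise strong convexity of neural networks. \emph{NeurIPS}, 2019. arXiv:1810.12805.

\bibitem{monmarche} P.~Monmarch\'e and J.~Reygner. Local convergence rates for Wasserstein gradient flows and McKean--Vlasov equations with multiple stationary solutions. \emph{Probability Theory and Related Fields}, 2025. arXiv:2404.15725.

\bibitem{nitanda} A.~Nitanda, D.~Wu and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.

\bibitem{siska} D.~\v Si\v ska and Y.~Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622, 2026.

\bibitem{vaswani} S.~Vaswani and R.~Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. \emph{ICML}, 2025. arXiv:2503.00229.

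\bibitem{yuan} R.~Yuan, R.~M.~Gower and A.~Lazaric. A general sample complexity analysis of vanilla policy gradient. \emph{AISTATS}, 2022. arXiv:2107.11433.

\bibitem{zhu} Z.~Zhu, R.~Gao and S.~Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.

\end{thebibliography}
\end{document}
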